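# A Square-Root Law for the Accuracy of the Noise-Tolerant L-BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case accuracy of the noise-tolerant L-BFGS method of Shi, Xie, Byrd and Nocedal depends on its memory $t$. For smooth strongly convex functions with bounded errors, the known guarantee is a neighborhood whose radius is exponential in $t$ and in the dimension. We show that, for fixed curvature bounds and line search constants, the correct order is $\sqrt t$. The upper bound holds in every dimension. The lower bounds use adversarial errors, large $t$, and dimension $t+O(1)$. For any positive function noise level, the practical method, started at the minimizer of $\frac12\|x\|^2$ with the exact Hessian, can converge to a point at distance of order $\sqrt t$ times the gradient noise level. A second example, with exact function values and Armijo constant at most $1/3$, gives the same lower bound for an admissible run of the monotone method covered by the original analysis.

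## 1. Introduction

Storing more curvature pairs brings L-BFGS closer to BFGS, and one expects this to do no harm apart from its cost. In this paper we show that, when gradients contain errors, a longer memory lowers the accuracy that can be guaranteed, and we determine the order of this loss.

We consider the minimization of $\phi:\mathbb R^d\to\mathbb R$ from the observations
$$
f(x)=\phi(x)+\epsilon(x),\qquad g(x)=\nabla\phi(x)+e(x),
$$
where
$$
|\epsilon(x)|\le\epsilon_f,\qquad \|e(x)\|\le\epsilon_g\qquad\text{for all }x. \tag{1.1}
$$
The levels $\epsilon_f\ge0$ and $\epsilon_g>0$ are known, and $\|\cdot\|$ is the Euclidean norm.

Shi et al. [9] protect the quasi-Newton update by lengthening the differencing interval until a noise control condition holds. Building on Xie et al. [10], they prove convergence for strongly convex $\phi$ to a region where $\|\nabla\phi\|=O((\sqrt{\epsilon_f}+\epsilon_g)/\gamma^*)$ [9, Theorem 3.5]. Here $\gamma^*$ is a lower bound, valid for a fixed fraction of the iterations, on the cosine of the angle between the search direction and $-g$. For L-BFGS with memory $t$, their $\gamma^*$ is exponentially small in $d+t$. This leaves open whether any dependence on the memory is real.

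Other analyses do not answer this question. The classical argument of Liu and Nocedal [6] bounds the condition number of each L-BFGS matrix separately, as does the recent work of Li [5], and gives exponential constants. Irwin and Haber [4] treat bounded noise under uniform eigenvalue bounds on the Hessian approximations. Hamaguchi et al. [3] also assume such bounds, and their theory uses exact gradients. We know of no earlier lower bound on the attainable accuracy that grows with the memory.

Our upper bound uses a variant of the determinant technique of Byrd and Nocedal [2]. Our lower bound was suggested by Steklov's problem. Rakhmanov [8] and Aptekarev et al. [1] showed that orthonormal polynomials that are bounded on average over the degree can be large at a prescribed degree $n$; the sharp order is $\sqrt n$ [1]. Point masses at all but one of the roots of unity appear in [1, Theorem 2.1], and their moment matrix is a multiple of the Gram matrix of the simplex used below. Our proofs use no results on orthogonal polynomials.

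We prove three results.

i) For smooth strongly convex functions, the limiting gradient norm is $O(\sqrt t(\sqrt{\epsilon_f}+\epsilon_g))$, with a constant independent of $t$ and $d$. This holds for the practical algorithm of [9]. It also holds for their monotone outline algorithm if its line search finds an Armijo-Wolfe step whenever one exists.

ii) For large $t$, $d=t+O(1)$ and any $\epsilon_f>0$, there are errors under which the practical algorithm leaves the minimizer of $\frac12\|x\|^2$ and converges to a point at distance $\Omega(\sqrt t\,\epsilon_g)$. This is our main result. On the same function, one unit gradient step from any point has error at most $\epsilon_g$.

iii) For the same $t$ and $d$, and Armijo constant at most $1/3$, an admissible run of the outline algorithm keeps $\|\nabla\phi(x_k)\|=\Omega(\sqrt t\,\epsilon_g)$ at every iteration. The objective has condition number at most 2, and its values are exact.

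Section 2 recalls the algorithms, and section 3 proves the upper bound. Section 4 constructs a sequence of curvature pairs, which section 5 turns into the two examples. Section 6 contains final remarks.

## 2. The Algorithms

Write $g_k=g(x_k)$. The iteration is $x_{k+1}=x_k+\alpha_kp_k$, with $p_k=-H_kg_k$ and $H_k=B_k^{-1}$. We consider infinite runs with $g_k\ne0$. The matrix $B_k$ is obtained from $\sigma_kI$ by applying the update
$$
B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts} \tag{2.1}
$$
to the pairs $(s_i,y_i)$, $i\in W_k=\{\max(0,k-t),\dots,k-1\}$, in increasing order. The scaling is $\sigma_0=1$ and $\sigma_k=y_{k-1}^Ty_{k-1}/y_{k-1}^Ts_{k-1}$. Multiplying a pair by a positive number does not change $B_k$.

Fix $0<c_1<c_2<1$ and $c_3>0$, and put $c=2(1+c_3)$. The pairs are
$$
s_k=\beta_kp_k,\qquad y_k=g(x_k+s_k)-g_k,
$$
where $\beta_k>0$ satisfies the noise control condition
$$
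(g(x_k+\beta_kp_k)-g_k)^Tp_k\ge c\,\epsilon_g\|p_k\|. \tag{2.2}
$$
Let $\theta_k$ be the angle between $p_k$ and $-g_k$, and let $a_k=\|g_k\|\cos\theta_k$.

**Algorithm 1 (outline method, [9, Algorithm 2.1]).** Search for $\alpha_k$ satisfying
$$
f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha g_k^Tp_k,\qquad g(x_k+\alpha p_k)^Tp_k\ge c_2g_k^Tp_k. \tag{2.3}
$$
If the search fails, take any step that does not increase $f$. Then choose $\beta_k\ge\alpha_k$ satisfying (2.2).

**Algorithm 2 (practical method, [9, section 4]).** Let $R_0=0$ and $R_i=2\epsilon_f$ for $i\ge1$. The trial steplength $\alpha$ with index $i\ge0$ *passes* if
$$
\begin{cases}
f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha g_k^Tp_k+R_i,& a_k>\epsilon_g,\\
f(x_k+\alpha p_k)< f(x_k)+R_i,& a_k\le\epsilon_g.
\end{cases} \tag{2.4}
$$
The *initial phase* starts with $\alpha=1$ and the bracket $[0,\infty)$, and treats each trial as follows.

1. If it does not pass, it becomes the upper end of the bracket.
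2. If it passes and $|(g(x_k+\alpha p_k)-g_k)^Tp_k|<c\,\epsilon_g\|p_k\|$, the split phase begins.
3. Otherwise, it is returned with $\beta_k=\alpha_k=\alpha$ if the second inequality in (2.3) holds, and becomes the lower end of the bracket if not.

The next trial is the midpoint of the bracket, or $2\alpha$ if the bracket is unbounded. The split phase also begins after $N_{\rm split}$ trials.

The *split phase* divides $\alpha$ by 10 until it passes. Alternatively, it reuses the best passing trial of the initial phase. Independently, it doubles $\beta$ until (2.2) holds. The starting value of $\beta$ is the value of $\alpha$ on entry, or twice that value. It may be raised to $c\,\epsilon_g/(\mu\|p_k\|)$, where $\mu$ is the minimum of $s_j^Ty_j/\|s_j\|^2$ over some earlier pairs.

Our results hold for each of these options. We place no limit on the length of the two loops, and set $\alpha_k=0$ if no trial passes.

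## 3. Convergence Analysis

**Assumption 3.1.** The function $\phi$ is $m$-strongly convex, its gradient is $M$-Lipschitz continuous, and (1.1) holds.

Under this assumption, [9, Lemma 3.3] shows that every pair satisfying (2.2) obeys
$$
\frac{s^Ty}{s^Ts}\ge\widehat m=\frac{1+c_3}{2+c_3}m,\qquad \frac{y^Ty}{s^Ty}\le\widehat M=\Big(1+\frac1{c_3}\Big)M. \tag{3.1}
$$
Put $\kappa=\widehat M/\widehat m$. Let $\widetilde B_k=\widetilde H_k^{-1}$ be built from the same pairs as $B_k$, but starting from $\widehat MI$. Define
$$
q_k=\frac{s_k^T\widetilde B_ks_k}{s_k^Ts_k},\qquad \omega_k=\frac{q_k}{q_k+\widehat M}\in(0,1).
$$
We recall that any sequence of updates acts on the inverse matrix as a map $H\mapsto PHP^T+Q$ with $Q\succeq0$, where $P$ and $Q$ depend only on the pairs [7].

**Lemma 3.2.** *Under Assumption 3.1, for all $k\ge0$,*
$$
\prod_{j=0}^{k-1}\omega_j\ge(8\kappa)^{-k},\qquad \prod_{j=k}^{k+t-1}\omega_j\ge(4\kappa)^{-2t}. \tag{3.2}
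$$

*Proof.* We follow the quantity $D(H)=\det\frac12(I+\widehat MH)$ as pairs are added and deleted.

Consider one update (2.1), with $\|s\|=1$ and $q=s^TBs$. The subtraction multiplies $\det(B+\widehat MI)$ by
$$
\frac{\widehat M}{q}\,s^TB(B+\widehat MI)^{-1}s\le\frac{\widehat M}{q+\widehat M},
$$
by concavity of $b\mapsto b/(b+\widehat M)$. By (3.1), the addition multiplies it by at most 2. Since $\det B_+=(s^Ty/q)\det B$, we obtain
$$
D(B_+^{-1})\le2\kappa\,\frac q{q+\widehat M}\,D(B^{-1}). \tag{3.3}
$$

Next consider a matrix built from $\widehat MI$. Let $(s,y)$ be its oldest pair, and let $\mathcal U(H)=PHP^T+Q$ represent the remaining updates. Put $G=(\widehat MI+yy^T/y^Ts)^{-1}$. The inverse matrix built from all the pairs is at least $\mathcal U(G)$. Without the oldest pair it equals $\mathcal U(I/\widehat M)$.

The matrix $I/\widehat M-G$ is positive semidefinite of rank one. It is at most $G$, because $G\succeq I/(2\widehat M)$. With $X=I+\widehat M\,\mathcal U(G)$, it follows that
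$$
I+\widehat M\,\mathcal U(I/\widehat M)=X+zz^T\qquad\text{for some }z\text{ with } zz^T\preceq X.
$$
Hence deleting the oldest pair at most doubles $D$. Thus $D_k=D(\widetilde H_k)$ satisfies
$$
D_0=1,\qquad D_{k+1}\le4\kappa\,\omega_kD_k. \tag{3.4}
$$

Let $n=\min(k,t)$. Applying (3.3) $n$ times gives $D_k\le(2\kappa)^n$. By (2.1), at most $n$ eigenvalues of $\widetilde B_k$ exceed $\widehat M$, so $D_k\ge2^{-n}$. Multiplying the inequalities (3.4) and using these two bounds proves (3.2). ∎

For $k\ge1$ we have $\widehat m\le\sigma_k\le\widehat M$. Therefore $H_k\preceq\kappa\widetilde H_k$ and $B_k\preceq(t+1)\widehat MI$, which give
$$
-g_k^Tp_k\ge\frac{\|g_k\|^2}{(t+1)\widehat M},\qquad
\cos^2\theta_k=\frac{p_k^TB_kp_k}{\|p_k\|^2}\,\frac{g_k^TH_kg_k}{\|g_k\|^2}\ge\frac{\omega_k}{\kappa(t+1)}. \tag{3.5}
$$
Also $\cos\theta_0=1$. By (3.2), at least half of the first $k$ iterations have $\omega_j\ge(8\kappa)^{-2}$. Consequently one may take
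$$
\gamma^*=\frac1{8\kappa^{3/2}\sqrt{t+1}} \tag{3.6}
$$
in [9, Theorem 3.5]. The next theorem also covers Algorithm 2, which is not monotone.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Let $\{x_k\}$ be generated by Algorithm 2, or by Algorithm 1 with a line search that satisfies (2.3) whenever this is possible. Put $\Delta_k=\phi(x_k)-\min\phi$ and $\varepsilon=\epsilon_f+\epsilon_g^2$. There are $\rho\in(0,1)$ and $C>0$, depending only on $m,M,c_1,c_2,c_3$, such that*
$$
\Delta_{k+t}\le\rho\Delta_k+Ct\varepsilon\quad(k\ge1),\qquad \limsup_{k\to\infty}\|\nabla\phi(x_k)\|\le C\sqrt{t\varepsilon}.
$$

*Proof.* All constants below depend only on the listed parameters. We first show that
$$
\Delta_{k+1}\le\Delta_k+C_0\varepsilon-C_1\min\{a_k^2,\,-g_k^Tp_k\}. \tag{3.7}
$$
No step increases $\phi$ by more than $4\epsilon_f$. It therefore suffices to treat $a_k^2\ge\Gamma\varepsilon$ for a large constant $\Gamma$. Let $\lambda=\alpha_k\|p_k\|$.

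For Algorithm 1, fix $c_1<c_1'<c_2'<c_2$. The direction $p_k$ is a descent direction for $\phi$, so some step satisfies the exact Armijo-Wolfe conditions with constants $c_1',c_2'$. Its length is at least $(1-c_2')(a_k-\epsilon_g)/M$. Passing to the constants $c_1,c_2$ leaves margins of order $a_k^2$ in function value and $a_k$ in slope. For large $\Gamma$ these absorb the errors, so (2.3) has a solution. The step taken then satisfies (2.3), whose second inequality gives
$$
\lambda\ge\big((1-c_2)a_k-2\epsilon_g\big)/M.
$$

For Algorithm 2, take $\Gamma$ so large that $\epsilon_g\le(1-c_1)a_k/2$. By smoothness, every trial with $i\ge1$ and length at most $(1-c_1)a_k/M$ passes. Every trial steplength is either at least 1 or at least one tenth of a rejected one. Hence
$$
\lambda\ge\tfrac1{10}\min\{\|p_k\|,\,(1-c_1)a_k/M\}.
$$

In both cases $\Delta_{k+1}\le\Delta_k+4\epsilon_f-c_1\lambda a_k$, and (3.7) follows.

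Strong convexity gives $\|g_k\|^2\ge m\Delta_k-\epsilon_g^2$. Together with (3.5) and (3.7), this yields
$$
\Delta_{k+1}\le(1-C_2\omega_k/t)\Delta_k+C_3\varepsilon\qquad(k\ge1),
$$
with $0<C_2\le1$. By (3.2) and the arithmetic-geometric mean inequality, any $t$ consecutive $\omega_j$ sum to at least $t/(16\kappa^2)$. This proves the first assertion with $\rho=\exp(-C_2/(16\kappa^2))$. The second follows from $\|\nabla\phi(x_k)\|^2\le2M\Delta_k$. ∎

*Remark 1.* The factor $\sqrt t$ in (3.6) has no counterpart for full BFGS. Start from $\sigma I$ with $\widehat m\le\sigma\le\widehat M$. At least $d-k$ eigenvalues of $B_k$ are then at least $\sigma$, so taking traces in (2.1) gives $\sum_{j<k}\|g_j\|^2/g_j^TH_jg_j\le2k\widehat M$. By the identity in (3.5) and the first bound in (3.2), applied with $t\ge k$, the geometric mean of $\cos\theta_0,\dots,\cos\theta_{k-1}$ is at least $1/(4\kappa)$.

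## 4. A Sequence of Curvature Pairs

We now construct pairs with $y\approx s$ for which every search direction is poor once the memory is full.

Fix integers $t\ge r\ge36$, and set
$$
d=t+r+1,\qquad \delta=r^{-1/2},\qquad \ell=t^{-1/2},\qquad L=\delta^3\sqrt t/25.
$$
Let $v_j$ be the coordinate vectors of $\mathbb R^d$, indexed modulo $d$, and let $w=d^{-1/2}(1,\dots,1)^T$. Call the integers $t+n\lceil t/2\rceil$, $n\ge0$, *markers*. For $k\ge0$, let $\nu(k)$ be the first marker larger than $k$, so that $k<\nu(k)\le k+t$. Define
$$
\bar s_k=v_k-d^{-1/2}w,\qquad
\bar y_k=v_k+\ell v_{\nu(k)}-\frac{1+\ell}{r}\sum_{l=1}^rv_{k-l}-\delta w. \tag{4.1}
$$
Both $\bar s_k$ and $\bar y_k+\delta w$ are orthogonal to $w$. The coordinate vectors displayed in $\bar y_k$ are distinct. It follows that
$$
\bar y_i^T\bar s_i=1,\qquad
\bar y_i^T\bar s_j=\begin{cases}\ell,&j=\nu(i),\\0,&i<j\le i+t,\ j\ne\nu(i),\end{cases} \tag{4.2}
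$$
and
$$
\|\bar y_k-\bar s_k\|\le4\delta,\qquad 1\le\|\bar y_k\|^2\le1+6\delta^2. \tag{4.3}
$$

### 4.1. Motivation of the Construction

Every $\bar y_i$ contains the same small bias $-\delta w$. Combining about $t$ of them, with coefficients of order $t^{-1/2}$, produces a component of order $\sqrt t$ along $w$. By (4.2), a marker direction excites such a combination.

The vectors $\bar s_k$ cycle through the vertices of a regular simplex, which sum to zero. A full memory contains almost all the vertices, so each new direction depends on every stored one with a weight close to $1/r$. In particular, it inherits a fixed fraction of the effect of a stored marker.

### 4.2. The Search Directions

**Lemma 4.1.** *There is $\zeta\in(0,\delta]$, depending only on $t$ and $r$, with the following property. Suppose that $\|u_j-\bar s_j\|\le\zeta$ for $j\le k$, and that each pair $(s_j,y_j)$, $j<k$, is a positive multiple of $(u_j,\bar y_j)$. Then:*

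*(a) If $k<t$, then $\|B_ku_k-u_k\|<3\delta$.*

*(b) If $k\ge t$, then $B_ku_k=-A_k(w+z_k)$, where $A_k>5L$, $z_k\perp w$ and $\|z_k\|<1/L$.*

*(c) The eigenvalues of $B_k$ lie in a compact subset of $(0,\infty)$ that depends only on $t$ and $r$.*

*Proof.* The sequence (4.1) is eventually periodic, so it gives only finitely many memory configurations. The matrix $B_k$ depends continuously on the pairs, and the inequalities in (a) and (b) are strict. It is therefore enough to prove (a) and (b) for $u_j=\bar s_j$. Part (c) follows by compactness.

The update (2.1) satisfies
$$
x^TB_+x=\min_\tau\,(x+\tau s)^TB(x+\tau s)+(y^Tx)^2/y^Ts.
$$
Write $\sigma=\sigma_k\in[1,1+6\delta^2]$ and $W=W_k$. Induction gives
$$
x^TB_kx=\min_\tau\Big\{\sigma\Big\|x+\sum_{j\in W}\tau_j\bar s_j\Big\|^2+\sum_{i\in W}\Big[\bar y_i^T\Big(x+\sum_{j\in W,\,j>i}\tau_j\bar s_j\Big)\Big]^2\Big\}.
$$
Moreover, $2B_kx$ is the gradient in $x$ of the expression in braces, evaluated at a minimizing $\tau$.

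Take $x=\bar s_k$, and put $\tau_k=1$ and $\tau_j=0$ for $j\notin W\cup\{k\}$. By (4.2), the expression to be minimized is
$$
F(\tau)=\sigma\Big[\sum_j\tau_j^2-\frac1d\Big(\sum_j\tau_j\Big)^2\Big]+\frac1t\sum_{i\in W}\tau_{\nu(i)}^2.
$$
At its minimizer,
$$
B_k\bar s_k=\sigma\sum_j\tau_j\bar s_j+\ell\sum_{i\in W}\tau_{\nu(i)}\bar y_i. \tag{4.4}
$$
For $j\in W$ let $\pi_j=|\{i\in W:\nu(i)=j\}|/(\sigma t)$, so that $\sum_j\pi_j\le1$. With $\bar\tau=d^{-1}\sum_j\tau_j$, the stationarity equations give
$$
\tau_j=\frac{\bar\tau}{1+\pi_j}\quad(j\in W),\qquad \frac1{\bar\tau}=d-|W|+\sum_{j\in W}\frac{\pi_j}{1+\pi_j}. \tag{4.5}
$$

**Case 1:** $k<t$. Here $\nu(i)=t>k$ for all $i\in W$. The second sum in (4.4) vanishes, and $\tau_j=1/(d-k)$ on $W$. Thus
$$
\Big\|\sum_{j\in W}\tau_j\bar s_j\Big\|^2=\frac k{d(d-k)}\le\delta^2.
$$
Since $\delta\le1/6$, we get $\|B_k\bar s_k-\bar s_k\|\le(\sigma-1)+\sigma\delta<3\delta$.

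**Case 2:** $k\ge t$. Now $d-|W|=r+1$, and (4.5) gives
$$
\frac1{2(r+2)}\le\tau_j\le1\qquad(j\in W\cup\{k\}).
$$
The last marker not exceeding $k$ is larger than $k-t/2$. Hence at least $t/2$ indices $i\in W$ have $\nu(i)\le k$, and (4.4) yields
$$
A_k=-w^TB_k\bar s_k=\delta\ell\sum_{i\in W}\tau_{\nu(i)}\ge\frac{\delta\sqrt t}{4(r+2)}>5L.
$$

It remains to show that the part of (4.4) orthogonal to $w$ has norm less than 5. Comparison with the choice $\tau_j=0$ on $W$ gives $F(\tau)\le\sigma+1$. The first term of (4.4) therefore has norm at most $\sqrt{\sigma(\sigma+1)}<1.6$.

The $t$ coefficients $\ell\tau_{\nu(i)}$ in the second term lie in $[0,\ell]$. Thus
$$
\Big\|\sum_{i\in W}\ell\tau_{\nu(i)}v_{i-l}\Big\|\le1\quad(0\le l\le r),\qquad
\Big\|\sum_{i\in W}\ell^2\tau_{\nu(i)}v_{\nu(i)}\Big\|\le1.
$$
By (4.1), the orthogonal part of the second term has norm at most $3+\ell<3.2$. This proves (b). ∎

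## 5. Lower Bounds

Both examples use the following setting. Fix $r$ so that $\delta\le\min\{1/(30c),\delta_0\}$, where $\delta_0$ is an absolute constant specified in the proof of Theorem 5.2. Then $r$ depends only on $c_3$, and $\delta<1/60$. Let
$$
t\ge625r^3,\qquad d=t+r+1,\qquad c_*=\frac1{250r^{3/2}}. \tag{5.1}
$$
We have $L\ge1$ and $L/10=c_*\sqrt t$. We reduce $\zeta$, if necessary, so that $\zeta\le1/(20dL)$. Larger dimensions are covered by adding unused variables. The algorithms are invariant under scaling $x$ and $g$ by a positive constant and $f$ by its square, so in the proofs we take $\epsilon_g=1$.

Suppose that $p_k$ is a positive multiple of a vector $u_k$ as in Lemma 4.1, that $\|g_k-x_k\|\le1/2$, and that $\nabla\phi(x)=x$ at the points concerned. We may then answer a lengthening trial by
$$
g(x_k+\lambda u_k)=g_k+\lambda\bar y_k,\qquad 0<\lambda\le3c. \tag{5.2}
$$
Indeed, by (4.3) the error is at most $\frac12+3c\cdot5\delta\le1$. With this answer, (2.2) holds exactly when $\lambda\ge c\|u_k\|/\bar y_k^Tu_k$, a number in $[0.9c,1.1c]$. The resulting pair is $\lambda(u_k,\bar y_k)$, and its curvature $s^Ty/s^Ts$ lies in $[0.9,1.1]$.

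The errors must be functions of $x$, so no point may receive two different answers. Whenever we use (5.2), $u_k$ is selected from a nonempty open set. We select it so that the ray $\{x_k+\lambda u_k:\lambda>0\}$ avoids the finitely many points evaluated earlier. At points where no gradient is assigned, $e(x)=0$.

### 5.1. The Practical Algorithm

**Theorem 5.1.** *Let $t,d,c_*$ satisfy (5.1), let $\epsilon_f,\epsilon_g>0$, and let $\phi(x)=\frac12\|x\|^2$. There are error functions satisfying (1.1) for which Algorithm 2, started from $x_0=0$ and $H_0=I$, converges to a point $x_\infty$ with*
$$
\|\nabla\phi(x_\infty)\|=\|x_\infty\|\ge c_*\sqrt t\,\epsilon_g.
$$

*Proof.* We tilt each direction slightly towards $w$, and use the function errors to keep the motion orthogonal to $w$ small. Write $x_k=\eta_kw+x_k^\perp$ with $x_k^\perp\perp w$.

**Construction.** Select $u_k$ from the open set
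$$
\{u:\ \|u-\bar s_k\|<\zeta,\ w^Tu>\zeta/2\}.
$$
Set $g_k=-\xi_kB_ku_k$, where $\xi_k=1/20$ for $k<t$ and $\xi_k=\eta_k/A_k$ for $k\ge t$. Then $p_k=\xi_ku_k$, and $g_k=\eta_k(w+z_k)$ for $k\ge t$.

Call iteration $k$ *free* if
$$
k\ge t,\qquad \|x_k^\perp\|\le1/8,\qquad \eta_k<L/8.
$$
Let $b=\min\{2\epsilon_f,10^{-3}\}$. Put $b_k=b$ at free iterations, and $b_k=2^{-k}b$ otherwise.

As long as trials are rejected, Algorithm 2 follows a fixed sequence $1,\frac12,\dots$ of steplengths, each between one tenth and one half of its predecessor. Define $x_{k+1}$ as the first of these trial points at which the change in $\phi$ is less than $0$ (for $i=0$) or less than $b_k$ (for $i\ge1$). Such a point exists by continuity. Thus $x_{k+1}=x_k+\lambda_ku_k$ with $0<\lambda_k\le\xi_k$, and
$$
\eta_{k+1}>\eta_k+\zeta\lambda_k/2,\qquad \|x_{k+1}\|^2<\|x_k\|^2+2b_k. \tag{5.3}
$$
In particular $\eta_k>0$ for $k\ge1$. Set $\epsilon(x)=-\epsilon_f$ at the iterates and $\epsilon(x)=\epsilon_f$ elsewhere. Use (5.2) at all lengthening trials other than $x_{k+1}$.

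**The errors are admissible.** If no iteration before $k$ is free, (5.3) gives $\|x_k\|^2\le4b$. Otherwise let $j<k$ be the last free iteration. Then $\|x_k\|^2\le\|x_j\|^2+6b$ and $\eta_k\ge\eta_j\ge0$. In either case,
$$
\|x_k^\perp\|^2\le\frac1{64}+6b\le\frac1{16},\qquad
\|x_k\|^2\le\frac{1+L^2}{64}+6b\le\frac{L^2}{16}. \tag{5.4}
$$
For $k\ge t$, Lemma 4.1(b) now gives $\xi_k\le1/20$ and
$$
\|g_k-x_k\|=\|\eta_kz_k-x_k^\perp\|\le\frac12,\qquad
a_k\le\frac{\eta_k\zeta}{\|u_k\|}+\frac14<1.
$$
For $k<t$, both $\|g_k\|$ and $\|x_k\|$ are below $0.1$, so the bounds $\|g_k-x_k\|\le1/2$ and $a_k<1$ hold as well.

**The algorithm follows the construction.** Since $a_k<1$, it uses the second test in (2.4). At each trial preceding $x_{k+1}$, $\phi$ does not decrease. These points are not iterates, by the choice of the rays. Hence $f$ increases there by at least $2\epsilon_f$, and they are rejected. At $x_{k+1}$ the changes in $f$ and $\phi$ agree, so this trial passes. Furthermore,
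$$
\|g_{k+1}-g_k\|\le\|x_{k+1}-x_k\|+1<2<c.
$$
The split phase is therefore entered, if it has not been already, and the step to $x_{k+1}$ is taken. The same inequality shows that (2.2) fails at $x_{k+1}$.

Lengthening starts at some $\lambda\le1.2c$ and ends by $\lambda\le2.2c$. It stays within the range of (5.2), and returns a positive multiple of $(u_k,\bar y_k)$. None of these decisions depends on the choice of $u_{k+1}$. We may therefore make that choice after all points of iteration $k$ are known, which completes the induction.

**The limit.** By (5.3) and (5.4), $\sum_k\lambda_k<\infty$, so $x_k$ converges to some $x_\infty$. By Lemma 4.1(c), $\xi_k\ge\eta_t/\sup_jA_j>0$ for $k\ge t$. For large $k$, the accepted trial thus has index at least 2. Its predecessor $x_k+\lambda_k'u_k$ satisfies $\lambda_k'\le10\lambda_k\to0$ and
$$
\lambda_k'x_k^Tu_k+\tfrac12(\lambda_k')^2\|u_k\|^2\ge b_k>0.
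$$
This has two consequences. First, $b_k\to0$, so only finitely many iterations are free. Second, $\liminf_kx_k^Tu_k\ge0$. Since $\bar s_k$ is periodic, we obtain
$$
\bar s_j^Tx_\infty\ge-\zeta\|x_\infty\|\ge-\zeta L\qquad\text{for all }j.
$$
The numbers $\bar s_j^Tx_\infty$, $0\le j<d$, are the coordinates of $x_\infty^\perp$, and they sum to zero. Hence $\|x_\infty^\perp\|\le2d\zeta L\le1/10$.

A sufficiently late iteration can therefore fail to be free only if $\eta_k\ge L/8$. We conclude that $\|x_\infty\|\ge L/8\ge c_*\sqrt t$. ∎

### 5.2. The Outline Algorithm

The preceding example uses the relaxation in (2.4) to move uphill. We now show that the same level can be reached from above by the monotone method.

**Theorem 5.2.** *Let $t,d,c_*$ satisfy (5.1), and let $c_1\le1/3$, $\epsilon_f=0$ and $\epsilon_g>0$. There are a function $\phi\in C^\infty(\mathbb R^d)$ with $\frac23I\preceq\nabla^2\phi\preceq\frac43I$, a gradient error satisfying (1.1), and a run of Algorithm 1 from $H_0=I$ such that*
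$$
\|\nabla\phi(x_k)\|\ge c_*\sqrt t\,\epsilon_g\quad(k\ge0),\qquad \cos\theta_k\le\frac1{c_*\sqrt t}\quad(k\ge t).
$$
*For $k<t$, the run uses $\alpha_k=1$, which satisfies (2.3), and $\beta_k=2$. For $k\ge t$, no steplength satisfies (2.3).*

*Proof.* **The objective.** Put $K=\max\{1/\delta,3/c_2\}$, $\Lambda_k=K^{t-k}L$ and $x_t=(L/8)w$. For $k=t-1,\dots,0$, define
$$
x_k=x_{k+1}-\Lambda_k\bar s_k,\qquad x_k'=x_k+2\Lambda_k\bar s_k,
$$
$$
G_k=-\Lambda_kB_k\bar s_k,\qquad G_k'=G_k+2\Lambda_k\bar y_k,
$$
where $B_k$ is built from the pairs (4.1).

By induction, $\|x_{k+1}\|\le2\Lambda_{k+1}\le2\delta\Lambda_k$. Thus $\|x_k\|$ and $\|x_k'\|$ lie in $[0.95\Lambda_k,1.05\Lambda_k]$. The $2t$ balls of radius $\Lambda_k/4$ about these points are disjoint, and they do not meet the ball $\|x\|\le20cL$. Lemma 4.1(a) and (4.3) give
$$
\|G_k-x_k\|\le5\delta\Lambda_k,\qquad \|G_k'-x_k'\|\le13\delta\Lambda_k.
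$$

Fix a smooth function $\chi$ that equals 1 near zero and vanishes on $[1/4,\infty)$. Let $\phi$ be the sum of $\frac12\|x\|^2$ and the $2t$ functions
$$
(G-z)^T(x-z)\,\chi(\|x-z\|/\Lambda_k),\qquad (z,G)\in\{(x_k,G_k),(x_k',G_k')\},\quad k<t.
$$
Each has a Hessian of norm at most $13C_\chi\delta$, where $C_\chi$ depends only on $\chi$. The choice $\delta_0=1/(39C_\chi)$ gives the stated bounds on $\nabla^2\phi$. At each center $z$ we have $\phi(z)=\frac12\|z\|^2$ and $\nabla\phi(z)=G$, and we return the exact gradient there.

**The first $t$ iterations.** We have $p_k=\Lambda_k\bar s_k$, so the unit step leads to $x_{k+1}$. Moreover,
$$
0.9\Lambda_k^2\le-g_k^Tp_k\le1.1\Lambda_k^2,\qquad \phi(x_{k+1})-\phi(x_k)\le-0.44\Lambda_k^2.
$$
This gives the first inequality in (2.3). We also have $\|g_{k+1}\|\le2\Lambda_{k+1}$, including for $k+1=t$ with any admissible error. Therefore
$$
g_{k+1}^Tp_k\ge-2\Lambda_k^2/K\ge c_2g_k^Tp_k,
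$$
which is the second. The value $\beta_k=2$ produces the pair $2\Lambda_k(\bar s_k,\bar y_k)$. It satisfies (2.2) because $2\Lambda_k\ge c$.

**The remaining iterations.** For $k\ge t$ we take $g_k=(L/8)(w+z_k)$, so that $p_k=Lu_k/(8A_k)$. By Lemma 4.1(c), there is $\underline a>0$ such that
$$
-g_k^Tu_k=\frac L{8A_k}u_k^TB_ku_k\ge\underline a
$$
for all $k\ge t$ and all admissible choices of the $u_j$. Put $b_k=2^{-k}\min\{c_1\underline a,\zeta/100\}$, and select $u_k$ from
$$
\{u:\ \|u-\bar s_k\|<\zeta,\ -b_k<x_k^Tu<0\}. \tag{5.5}
$$
Let $x_{k+1}$ minimize $\frac12\|x\|^2$ on the ray from $x_k$ along $u_k$. This step has length at most $2b_k$. Inductively,
$$
\|x_k-x_t\|\le\zeta/25,\qquad \|x_k\|\ge L/10,\qquad \|g_k-x_k\|\le1/2.
$$
In particular, $|x_k^T\bar s_k|\le\zeta/25<\zeta\|x_k\|$, so the open set (5.5) is nonempty. All these iterates, and the points used in (5.2), lie where $\phi(x)=\frac12\|x\|^2$.

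By convexity, every $\lambda>0$ satisfies
$$
\phi(x_k+\lambda u_k)-\phi(x_k)\ge\lambda x_k^Tu_k>-c_1\lambda\underline a\ge c_1\lambda g_k^Tu_k.
$$
Thus (2.3) has no solution. The step to $x_{k+1}$ decreases $f=\phi$, and is therefore permitted. We lengthen to $\lambda=2c$ and use (5.2). This satisfies (2.2) and supplies the pair needed for the next iteration.

Finally, $\|\nabla\phi(x_k)\|\ge L/10$ for all $k$. For $k\ge t$ we have $a_k\le2b_k+\frac12<1$ and $\|g_k\|\ge L/8$, so $\cos\theta_k\le8/L\le1/(c_*\sqrt t)$. ∎

## 6. Final Remarks

The neighborhood obtained in [9] for noise-tolerant L-BFGS can be reduced from exponential size to order $\sqrt t$, independently of the dimension. No bound of smaller order in $t$ holds in all dimensions, and the angle bound (3.6) is sharp in the same sense. In both examples every stored pair satisfies the noise control condition and has $y$ close to $s$. The condition controls each pair separately, but it does not prevent small biases in many pairs from adding up.

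The lower bounds concern the order of growth under adversarial errors. Their constants are far from optimized, and they make no prediction for random noise or for memories such as $t=10$. We have not shown that the dependence on $\epsilon_f$ or on the condition number in the upper bounds is sharp.

The first $t$ iterations in Theorem 5.2 use the freedom in Algorithm 1 to lengthen when (2.2) does not require it. Theorem 5.1 needs no such freedom, but uses the relaxed test (2.4). Whether the same loss occurs from an empty memory for a monotone method that lengthens only when necessary remains open.
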